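# Exact Learning Curves on Random Graphs: Finite Size Errors and the Range of Validity of the Cavity Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process regression with random walk kernels on sparse random graphs. Urry and Sollich (2013) predicted the learning curves by the cavity method and argued that the prediction becomes exact as the number of vertices $V$ grows, with the number of random walk steps $p$ fixed. We prove this for every degree distribution with finite mean, and bound the error at finite $V$. In the configuration model with bounded degrees the error is of the optimal order $1/V$, and the prediction stays exact when $p$ grows like a small multiple of $\log V$. For locally normalised kernels we disprove the conjecture that a simplified cavity equation is exact. On random regular graphs we determine the learning curve uniformly over all $p$ and all sample sizes. This locates the failure of the cavity method to within a bounded number of steps, and shows that the eigenvalue approximation becomes exact for long-ranged kernels.

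## 1. Introduction

*Gaussian processes (GPs)* are among the few non-parametric models with an explicit posterior (Rasmussen and Williams, 2006). Even so, their *learning curve*, the mean prediction error as a function of the number of examples, is rarely known exactly. The obstacle is that the training inputs enter through a matrix inverse. The usual substitute is an approximation in terms of kernel eigenvalues (Sollich, 1999; Malzahn and Opper, 2005). Formulas of this kind have since been justified under concentration assumptions on the features (Misiakiewicz and Saeed, 2024). For a kernel of fixed range on a sparse graph they are inaccurate.

For that setting, Urry and Sollich (2010, 2012, 2013) derived much better predictions with the cavity and replica methods. Their derivations are non-rigorous, keep the kernel range fixed, and give no error estimate. The standard route to a rigorous limit is local weak convergence, as used for resolvents by Bordenave and Lelarge (2010), and we follow it to identify the limit. By itself it gives no rate and does not allow the kernel range to grow. We know of no earlier rigorous results on these two questions for learning curves on random graphs.

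Our rate rests on the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024), which we use in a multivariate form suited to arbitrary degree sequences. For long-ranged kernels we use the Chebyshev expansion of Carne (1985). The underlying behaviour of the random walk is related to $L^2$ mixing on Ramanujan graphs (Lubetzky and Peres, 2016), and Benjamini (2026) uses polynomial approximation to compare return probabilities on such graphs with those on the tree.

Section 2 introduces the kernel, and Section 3 the learning curve and its stability under changes of kernel. Section 4 treats the cavity method, first for global and then for local normalisation, and bounds its finite size error. Section 5 covers kernels of arbitrary range on regular graphs. Section 6 concludes.

### 1.1 Main Results

We obtain three results.

1. The cavity equations are well posed and give the limiting learning curve (Theorem 5 and Corollary 9). For every degree sequence, their error in the configuration model is at most $e^{O(p)}s/V$, where $s$ is the sum of the *distinct* degrees (Theorem 7).
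2. The simplified equation for local normalisation, which Urry and Sollich (2013, Section 4.3) conjectured to be exact, is not exact (Theorem 6).
3. On random regular graphs a single formula gives the learning curve for all $p$ and all sample sizes. The cavity prediction is uniformly exact if and only if $p-p_*\to-\infty$, for an explicit $p_*$ of order $\log V$ (Theorem 10).

## 2. The Random Walk Kernel

Let $G$ be a graph with $V$ vertices, adjacency matrix $A$ and degrees $d_i$. Multiple edges are allowed, and a loop contributes 2 to $A_{ii}$. Put $S_{ij}=A_{ij}/\sqrt{d_id_j}$, with zero rows at isolated vertices. For $a\ge2$ and an integer $p\ge1$, the unnormalised random walk kernel (Smola and Kondor, 2003) is
$$\hat C=B^p=\sum_{q=0}^pc_qS^q,\qquad B=(1-a^{-1})I+a^{-1}S,\qquad c_q=\binom pq(1-a^{-1})^{p-q}a^{-q}.$$
Write $b=1/c_0$, so that $b\le4^{p/a}$. Since $S$ has non-negative entries and norm at most 1,
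$$0\preceq\hat C\preceq I,\qquad 1/b\le\hat C_{ii}\le1 .$$
We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, $|\cdot|$ for the Euclidean norm, $e_i$ for unit vectors and $J$ for the all-ones matrix.

### 2.1 Random $d$-Regular Graphs

Fix $d\ge3$. On the $d$-regular tree, the spectral density of $B$ vanishes like a square root at its upper edge $\rho$ (McKay, 1981). The diagonal entry $\bar\kappa_p$ of $B^p$ on the tree therefore satisfies
$$\bar\kappa_p\sim\text{const}\cdot\rho^pp^{-3/2},\qquad \rho=1-\frac1a+\frac{2\sqrt{d-1}}{ad}.\tag{1}$$
On a finite regular graph we remove the constant mode and set $\tilde C=(\hat C-J/V)/\bar\kappa_p\succeq0$.

**Lemma 1.** *Fix $T>0$ and let $G$ be a uniformly random simple $d$-regular graph. There are $c>0$ and $\Lambda<\infty$ such that, with probability tending to one, some set $\mathcal G$ of at least $V-V^{1/2}$ vertices has the following properties for all $p\le T\log V$:*

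*(i) $\|\tilde C\|\le V^{1/4}$, and $|\tilde C_{ii}-1|\le V^{-c}$ for $i\in\mathcal G$;*

*(ii) $\sum_{i,j}u_i\,(\tilde C_{ij})^2\,u_j\le\Lambda|u|^2$ for every $u$ supported on $\mathcal G$ with $\sum_iu_i=0$.*

The proof is in Appendix A. Part (i) implies
$$\sum_{i\notin\mathcal G}\tilde C_{ii}\le V^{3/4},\qquad\sum_i|\tilde C_{ii}-1|=o(V),\qquad \operatorname{tr}B^p-1=(1+o(1))V\bar\kappa_p.\tag{2}$$

## 3. Learning Curves for Gaussian Process Regression

A function on the vertices is drawn from a centred GP with covariance $C$. It is observed at $N$ independent uniform vertices, with Gaussian noise of variance $\sigma^2>0$. Let $\gamma_i$ count the examples at vertex $i$, and put $\Gamma=\operatorname{diag}(\gamma_i/\sigma^2)$. The posterior covariance is
$$\Sigma=C^{1/2}(I+C^{1/2}\Gamma C^{1/2})^{-1}C^{1/2}.$$
The local Bayes errors are $v_i=\Sigma_{ii}\le\min(C_{ii},\sigma^2/\gamma_i)$, and the learning curve is $\epsilon(C,N)=\mathbb E\operatorname{tr}\Sigma/V$. Adding any number of examples at one vertex lowers $\Sigma$ by a matrix of rank at most one, so it lowers $\operatorname{tr}\Sigma$ by at most $\|C\|$.

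### 3.1 Kernel Normalisation

We take $C_{ij}=\hat C_{ij}/\sqrt{\kappa_i\kappa_j}$. *Global* normalisation means $\kappa_i=\operatorname{tr}\hat C/V$, and *local* normalisation means $\kappa_i=\hat C_{ii}$. In both cases $\kappa_i\in[1/b,1]$ and $\|C\|\le b$.

We write $\epsilon_V(N)$ for the average of $\epsilon(C,N)$ over uniformly random simple graphs with a given degree sequence. This is the quantity studied by Urry and Sollich (2013).

For diagonal $\Delta$, apply the Cauchy–Schwarz inequality to $\Delta C\Delta-C=(\Delta-I)C\Delta+C(\Delta-I)$. This gives
$$\|\Delta C\Delta-C\|_1\le\Big(\sum_i(\Delta_{ii}-1)^2C_{ii}\Big)^{1/2}\Big(\sqrt{\operatorname{tr}C}+\sqrt{\operatorname{tr}\Delta C\Delta}\Big).\tag{3}$$
In particular, if a multiple $C$ of $\hat C$ has $\sum_i|C_{ii}-1|=o(V)$, then both normalised kernels are within $o(V)$ of $C$ in trace norm.

### 3.2 Stability of the Learning Curve

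**Lemma 2.** *Let $C,C'\succeq0$ with all $C_{ii}\le\beta$. For every $N$,*
$$|\epsilon(C,N)-\epsilon(C',N)|\le2(1+\beta/\sigma^2)^2\,\|C-C'\|_1/V.$$
*If $C-C'$ is positive semidefinite of rank one, the left side is also at most $(\sigma^2+\beta)^2/(\sigma^2(N+1))$.*

**Proof.** Let $K,K'$ be the Gram matrices of the two kernels at $N+1$ independent uniform vertices. The $\mu$-th diagonal entry of $(\sigma^2I+K)^{-1}$ is $1/(\sigma^2+v)$, where $v$ is the posterior variance at the $\mu$-th point given the other $N$. Hence
$$\mathbb E\Big|\frac1{\sigma^2+v}-\frac1{\sigma^2+v'}\Big|\le\frac{\mathbb E\|(\sigma^2I+K)^{-1}-(\sigma^2I+K')^{-1}\|_1}{N+1}.$$
The trace norm is at most $\sigma^{-4}\|K-K'\|_1$, and at most $\sigma^{-2}$ in the rank one case. Splitting $C-C'$ into positive and negative parts gives $\mathbb E\|K-K'\|_1\le(N+1)\|C-C'\|_1/V$. Finally,
$$|v-v'|\le(\sigma^2+\beta)^2\Big|\frac1{\sigma^2+v}-\frac1{\sigma^2+v'}\Big|+(v'-\beta)_+.$$
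The last term has mean at most $\sum_i|C_{ii}-C'_{ii}|/V\le\|C-C'\|_1/V$, and it vanishes in the rank one case. ∎

## 4. Exact Learning Curves: Cavity Method

Define symmetric matrices $O$ and $X$, acting on $z=(h^0,\dots,h^p,g^1,\dots,g^p)$, by
$$z^TOz=\sum_{q=0}^pc_qh^0h^q+2\sum_{q=1}^pg^qh^q,\qquad z^TXz=-2\sum_{q=1}^pg^qh^{q-1}.$$
Let $E_0=\operatorname{diag}(1,0,\dots,0)$ and $\Pi_w=\operatorname{diag}(w,1,\dots,1)$. A vertex of degree $d$ and weight $w=\gamma/(\sigma^2\kappa)$ receives messages $U_k$ and sends
$$\mathcal T_{d,w}(U_1,U_2,\dots)=(\Pi_wM+dE_0)^{-1}\Pi_w,\qquad M=dO-\sum_kXU_kX.\tag{4}$$
For $w>0$ this equals $(M+dE_0/w)^{-1}$. It is the update of Urry and Sollich (2013), written in the real variables $g=-\mathrm i\hat h$. The matrices are indefinite, so we first check that the inverses exist.

A *network* is a locally finite rooted graph with weights $w_i\ge0$ and nominal degrees $d_i\ge1$ that are at least the actual degrees. We build $S$ and $\hat C$ from the nominal degrees, so the bounds of Section 2 still hold. For a finite network put
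$$W=\operatorname{diag}(w_i),\qquad Z=W^{1/2}\hat CW^{1/2},\qquad R=W^{1/2}(I+Z)^{-1}W^{1/2}=(I+W\hat C)^{-1}W.$$

**Lemma 3.** *On a finite tree network with root $o$, the recursion (4), run from the leaves, never meets a singular matrix. Each entry of $d_oU_o$ has the form $[P_1(S)+P_2(S)RP_3(S)]_{oo}$, for polynomials that do not depend on the network. In particular, $d_o(U_o)_{00}=R_{oo}$.*

**Proof.** Consider the following system for vectors indexed by the vertices, with $1\le q\le p$ and $g^{p+1}=0$:
$$h^q-Sh^{q-1}=\beta^q,\qquad \tfrac12c_qh^0+g^q-Sg^{q+1}=\alpha^q,$$
$$h^0+W\Big(c_0h^0+\tfrac12\sum_{q\ge1}c_qh^q-Sg^1\Big)=W\alpha^0.$$
Write it as $Hz=\Pi\,(\alpha,\beta)$, where $\Pi=\bigoplus_j\Pi_{w_j}$.

The first two families express $h^q$ and $g^q$ through $h^0$ and the sources, with coefficients polynomial in $S$. Substituting them into the last equation gives $(I+W\hat C)h^0=W(\alpha^0+\cdots)$, where the dots are polynomials in $S$ applied to the other sources. Since $\det(I+W\hat C)=\det(I+Z)\ge1$, the matrix $H$ is invertible, and the entries of $H^{-1}\Pi$ have the stated form.

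Ordered by vertices, $H$ has diagonal blocks $\Pi_{w_j}O+E_0$ and off-diagonal blocks $S_{jk}\Pi_{w_j}X$. Its restrictions to the subtrees of the root are invertible by the same argument. By induction, the Schur complement at the root is $(\Pi_{w_o}M+d_oE_0)/d_o$. This matrix is therefore invertible, and the root block of $H^{-1}\Pi$ is $d_oU_o$. ∎

Next we show that distant parts of the graph are forgotten, although the weights are unbounded and $\hat C$ may be singular.

**Lemma 4.** *Fix a network and numbers $\kappa_i\in[1/b,1]$. Let $w_i=\gamma_i/(\sigma^2\kappa_i)$ with independent $\gamma_i\sim\mathrm{Poisson}(\nu)$. For vertices $i,j$, consider the values of $R_{ij}$ over all finite networks that agree with this one within distance $n$ of the root. Almost surely, the diameter of this set tends to zero as $n\to\infty$. The same holds if $w_o$ is set to 1.*

**Proof.** It suffices to find finitely supported vectors $x$ with $|(I+Z)x-e_j|$ arbitrarily small. Indeed, for large $n$ every competing network has $Z'x=Zx$ and $Z'\succeq0$, so
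$$|(I+Z')^{-1}e_j-x|\le|(I+Z)x-e_j|.$$

For an integer $k$, let $P$ project onto $\{i:\gamma_i\le k\}$. Then $0\preceq PZP\preceq t_kI$ with $t_k=kb/\sigma^2$. Choose a polynomial $f$ with $|(1+t)f(t)-1|\le1/k$ on $[0,t_k]$, and put $x=f(PZP)e_j$. Once $k\ge\gamma_j$ we have $x=Px$, and so
$$|(I+Z)x-e_j|\le1/k+|(I-P)W^{1/2}y|,\qquad y=\hat CW^{1/2}Px,\qquad|y|^2\le4t_k.$$

The vector $y$ depends only on the variables $\gamma_i1\{\gamma_i\le k\}$. Given these, $\gamma_i1\{\gamma_i>k\}$ has mean at most $e^\nu\,\mathbb E[\gamma1\{\gamma>k\}]$, because $\mathbb P(\gamma=0)=e^{-\nu}$. Therefore
$$\mathbb E|(I-P)W^{1/2}y|^2\le4t_k(b/\sigma^2)e^\nu\,\mathbb E[\gamma1\{\gamma>k\}].$$
This is summable in $k$, so the residual tends to zero almost surely. A deterministic $\gamma_o$ does not affect the argument once $k\ge\gamma_o$. ∎

To read off the Bayes error, let $u_o$ be the posterior variance at $o$ under the prior $\hat C$, given observations of precision $w_j$ at all $j\ne o$. If we set $w_o=1$, then $R_{oo}=1/(1+u_o)$. The Cauchy–Schwarz inequality gives the local lower bound
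$$u_o\ge\frac{(\hat C_{oo})^2}{\hat C_{oo}+\sum_{j\ne o}w_j(\hat C_{oj})^2}>0 .$$
Thus $d_o[(M+d_oE_0)^{-1}]_{00}=R_{oo}<1$, where $M$ uses all messages arriving at $o$. By the Sherman–Morrison formula, $M$ is invertible and $d_o(M^{-1})_{00}=1/u_o$. Hence
$$v_o=\frac1{\gamma_o/\sigma^2+\kappa_od_o(M^{-1})_{00}}.\tag{5}$$
At an isolated vertex, $d_o(M^{-1})_{00}$ is read as $1/c_0$.

Now let $\pi$ be a degree distribution with mean $\bar d\in(0,\infty)$, and put $\hat\pi(d)=d\pi(d)/\bar d$. Consider the Galton–Watson tree whose root degree has law $\pi$ and whose other degrees have law $\hat\pi$. Give it independent Poisson($\nu$) counts. Take $\kappa_i=\bar\kappa:=\mathbb E\hat C_{oo}$ for global normalisation and $\kappa_i=\hat C_{ii}$ for local normalisation.

By Lemmas 3 and 4, the messages computed from depth $n$ converge almost surely as $n\to\infty$. The limits satisfy $(\Pi_wM+dE_0)U=\Pi_w$. This forces $\Pi_wM+dE_0$ to be invertible: directly if $w>0$, and through its lower right block if $w=0$. So (4) holds in the limit. By the lower bound on $u_o$, so does (5). We define the *cavity prediction* by
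$$\epsilon_{\rm cav}(\nu)=\mathbb E\,v_o .$$

In the *configuration model*, the $L=\sum_id_i$ half-edges are matched uniformly at random. Let $\epsilon^*_V(\nu)$ be the mean Bayes error in this model with independent Poisson($\nu$) counts, using the constant $\bar\kappa$ in the global case.

Say that degree sequences *converge to $\pi$* if their empirical distributions converge to $\pi$ and their means converge to $\bar d$. Neighbourhoods of a random vertex then converge in law to those of the tree (Bollobás and Riordan, 2015, Lemma 4). Since $v_o\le b$, our Lemma 4 and bounded convergence give
$$\epsilon^*_V(\nu)\to\epsilon_{\rm cav}(\nu).\tag{6}$$

### 4.1 Global Normalisation

The ensemble equation of Urry and Sollich (2013) is
$$U\overset{\rm law}=\mathcal T_{d,\gamma/(\sigma^2\bar\kappa)}(U_1,\dots,U_{d-1}).\tag{7}$$
Here $d\sim\hat\pi$, $\gamma\sim\mathrm{Poisson}(\nu)$ and the copies $U_k$ of $U$ are independent. Let $\mathcal A$ consist of the zero matrix and the messages of all finite tree networks whose root has fewer than $d_o$ children.

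**Theorem 5.** *Equation (7) has exactly one solution supported on the closure of $\mathcal A$. Iteration from any law on $\mathcal A$ converges to it. Inserting it into (5) and averaging gives $\epsilon_{\rm cav}(\nu)$.*

**Proof.** The limiting messages constructed above solve (7) and give $\epsilon_{\rm cav}$.

Iterating $n$ times amounts to feeding independent messages into the tree at depth $n$. Let $\mathcal A_n$ be the set of outputs obtainable from inputs in $\mathcal A$. By Lemmas 3 and 4, these nested sets have diameters tending to zero almost surely. This proves convergence.

If the inputs are drawn from a solution supported on $\overline{\mathcal A}$, then all the inverses exist almost surely. By continuity of inversion, the output lies in $\overline{\mathcal A_n}$. Its law does not depend on $n$, so it is the law of the limiting message. ∎

### 4.2 Local Normalisation

Now $\kappa_j$ depends on the graph on both sides of $j$. Urry and Sollich (2012) account for this with a consistency constraint. It can also be expressed as a closed recursion, as follows.

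Call messages with all weights zero *prior messages*. Let each vertex send its prior message, together with the function $\Phi$ that maps the prior message $U_0$ from its parent to its message in the presence of data. Given the pairs $(U_k,\Phi_k)$ from its children, the vertex sends $\mathcal T_{d,0}(U_1,\dots,U_{d-1})$ and
$$\Phi(U_0)=\mathcal T_{d,\gamma/(\sigma^2\kappa)}\Big(\big(\Phi_k\big(\mathcal T_{d,0}((U_l)_{0\le l<d,\,l\ne k})\big)\big)_{1\le k<d}\Big).$$
Here $1/\kappa=d(M^{-1})_{00}$, with $M$ built from $U_0,\dots,U_{d-1}$. This is just (4) with the true normalisers, and the pairs sent by different children are independent.

Urry and Sollich (2013) instead compute $\kappa$ from a *fresh independent* copy of $U_0$. On the tree, each vertex $j\ne o$ then has weight $\gamma_j/(\sigma^2\kappa'_j)$. Here $\kappa'_j$ is the value of $\hat C_{jj}$ after the parent's side of the tree is replaced by an independent branch. The root keeps $\kappa'_o=\kappa_o$. By Lemma 4, this scheme also converges when iterated from zero messages. Call its prediction $\epsilon_{\rm simp}(\nu)$. On numerical grounds, they conjectured that it is exact.

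**Theorem 6.** *Let $p=2$, $a\ge2$ and $\sigma^2>0$. Let $\pi$ be any distribution whose support is a finite subset of $\{3,4,\dots\}$ with at least two points. For local normalisation there is $K>0$ with*
$$\epsilon_{\rm cav}(\nu)-\epsilon_{\rm simp}(\nu)=K\nu+O(\nu^2).$$

**Proof.** With probability $1-O(\nu^2)$, at most one example lies within distance 4 of $o$. Since the kernel has range 2, on this event only an example within distance 2 affects $v_o$. Hence
$$\epsilon_{\rm simp}(\nu)=1-\nu\,\mathbb E\sum_j\frac{(\hat C_{oj})^2}{\kappa_o(\kappa_j+\sigma^2\kappa'_j)}+O(\nu^2).$$
The same formula with $\kappa'=\kappa$ gives $\epsilon_{\rm cav}$. The terms $j=o$ agree.

Consider the sum over $j$ at distance $l\in\{1,2\}$. Its expectation is $\bar d$ times an expectation over a tree with a marked path from $o$ to $j$. The degrees along the path are independent with law $\hat\pi$, and there is an extra factor $(D-1)^{l-1}$, where $D$ is the degree of the parent of $j$.

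Condition on the subtree of $j$. Then $\kappa_j=k(D)$ and $\kappa_j'=k(D')$, where $D'$ is an independent copy of $D$ and
$$k(D)=c_0+\frac{c_2}{d_j}\Big(\frac1D+\sum_{i\text{ child of }j}\frac1{d_i}\Big).$$
Let $f(D)$ be the conditional mean of $(D-1)^{l-1}(\hat C_{oj})^2/\kappa_o$ given $D$. Write $k=k(D)$ and $k'=k(D')$. After symmetrising in $D$ and $D'$, the contribution to $K$ is
$$\frac{\bar d\sigma^2}{1+\sigma^2}\,\mathbb E\Big[1\{D>D'\}(k'-k)\Big(\frac{f(D')}{k'(k'+\sigma^2k)}-\frac{f(D)}{k(k+\sigma^2k')}\Big)\Big].$$
For $t=D/D'>1$ we have $k'>k$ and $(k'+\sigma^2k)/(k+\sigma^2k')\le k'/k$. It is therefore enough to show that $f(D')/f(D)>(k'/k)^2$.

Since $c_2\le c_0$ and all degrees are at least 3, we have $-D\,\partial_D\log k\le1/9$. Thus $(k'/k)^2\le t^{2/9}$.

For $l=1$, $f(D)$ is proportional to the mean of $1/(D\kappa_o)$, where $D\kappa_o=c_0D+c_2\sum_{i\sim o}1/d_i$. At degree $D'$ this quantity is at most $\frac43c_0D'$. Adding $D-D'$ neighbours raises it by at least $c_0(D-D')$. So $f(D')/f(D)\ge1+\frac34(t-1)\ge t^{3/4}$.

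For $l=2$, $f(D)$ is proportional to $(D-1)D^{-2}\,\mathbb E[1/(d_o\kappa_o)\mid D]$. Passing from $D$ to $D'$ multiplies $(D-1)D^{-2}$ by at least $t^{1/2}$, and $\kappa_o$ by at most $t^{1/9}$. So $f(D')/f(D)\ge t^{7/18}$.

Both exponents exceed $2/9$, and $\mathbb P(D>D')>0$. ∎

In these cases the simplified equation predicts, for small $\nu$, an error below the true Bayes error.

### 4.3 The Finite Size Error

**Theorem 7.** *Take any degree sequence with $L>0$. Let $\pi$ be its empirical distribution and $s$ the sum of its distinct degrees. For both normalisations and all $p,a,\sigma^2,\nu$,*
$$|\epsilon^*_V(\nu)-\epsilon_{\rm cav}(\nu)|\le K_0\,p^4b^9\Big(1+\frac{1+\nu}{\sigma^2}\Big)^4\frac sV,$$
*where $K_0$ is an absolute constant.*

The order $1/V$ cannot be improved. For $d$-regular sequences with $p=1$, $\nu=0$ and global normalisation, the difference equals $(c_1/c_0)(d-1)/(dV-1)$.

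Isolated vertices contribute equally to both sides, so we discard them. Let $\mathcal D$ be the set of remaining degrees.

A *pattern* is a finite set of vertices with degrees in $\mathcal D$, together with a partial matching of their numbered half-edges that connects them. Its *count* in a configuration is the number of degree-preserving injections of its vertices that send matched pairs to matched pairs. A *local polynomial of order $m$* is a linear combination of counts of patterns with at most $m$ pairs.

For a function $P$ of configurations, define
$$\operatorname{err}(P)=\mathbb E_1P-\lim_{t\to\infty}\mathbb E_tP/t,$$
where $\mathbb E_t$ refers to the given degree sequence repeated $t$ times.

**Lemma 8.** *Let $P$ be a local polynomial of order $m$. Suppose that on every configuration with degrees in $\mathcal D$, $|P|$ is at most $\delta$ times the number of half-edges. Then $|\operatorname{err}(P)|\le33(m+1)^4s\delta$.*

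**Proof.** *A rational formula.* For a sequence with $n_d$ vertices of degree $d$ and $L\ge2m$ half-edges, put $y_d=dn_d/L$ and $x=1/L$. Call such points $(y,x)$ realisable.

Take a pattern with $e$ pairs and $k_d$ vertices of degree $d$. It is connected, so $k=\sum_dk_d\le e+1$. Its expected count, divided by $L$, is
$$x^{e+1-k}\,\frac{\prod_d\prod_{j=0}^{k_d-1}(y_d/d-jx)}{\prod_{j=1}^e(1-(2j-1)x)}.$$
Hence $\mathbb EP/L=f(y,x)/g(x)$, where $g(x)=\prod_{j=1}^m(1-(2j-1)x)$ and $f$ is a polynomial of total degree at most $m+1$. At realisable points, $|f|\le|f/g|\le\delta$.

*A bound between realisable points.* Put $x_0=1/(8(m+1)^2s)$. Let $\Omega$ be the product of the probability simplex on $\mathcal D$ with $[0,x_0]$, and let $F=\max_\Omega|f|$. Markov's inequality says that a polynomial of degree $n$ bounded by $F$ on $[0,1]$ has derivative at most $2n^2F$ there. We apply it along segments in $\Omega$.

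Given $(y,x)\in\Omega$ with $x>0$, choose $n_d=2\lceil y_d/(2dx)\rceil$. The resulting number $L'$ of half-edges is even and lies in $[1/x,1/x+2s]$. Since $dn_d\ge y_d/x$, the corresponding realisable point has the form
$$(y',x')=(1-\eta)(y,x)+\eta\,(u,0),\qquad\eta=1-x'/x\le2sx_0,$$
with $u$ in the simplex. Markov's inequality gives
$$|f(y,x)|\le\delta+4(m+1)^2sx_0F=\delta+F/2.$$
By continuity this extends to $x=0$, so $F\le2\delta$.

*Conclusion.* For the given sequence, $\operatorname{err}(P)=\mathbb EP-Lf(y,0)$. If $x\le x_0$, Markov's inequality gives
$$|f(y,x)-f(y,0)|\le4(m+1)^2\delta x/x_0=32(m+1)^4s\delta x.$$
Also $|f/g-f|\le\delta(1-g)\le\delta m^2x$, and the claim follows. If $x>x_0$, then $|\operatorname{err}(P)|\le2\delta L\le2\delta/x_0$, which is smaller than the claimed bound. ∎

**Proof of Theorem 7.** Put $\Delta=\operatorname{diag}(1/\kappa_i)$. The total Bayes error, averaged over the counts, is
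$$\mathcal E(G)=\mathbb E_\gamma\operatorname{tr}\big[\hat C^{1/2}\Delta\hat C^{1/2}(I+Y)^{-1}\big],\qquad Y=\hat C^{1/2}\Gamma\Delta\hat C^{1/2}.$$
By (6), we must bound $|\operatorname{err}(\mathcal E)|/V$. For each integer $k\ge1$ we make three approximations, valid on every configuration.

1. Replace $\gamma_i$ by $\min(\gamma_i,n_0)$, where $n_0=\lceil2\nu+k\rceil$. Since $\mathbb P(\gamma>n_0)\le e^{-k}$, this costs at most $be^{-k}$ per vertex.
2. In the local case, replace $1/\kappa_i$ by $\sum_{j<n_1}(1-\hat C_{ii})^j$, where $n_1=\lceil kb\rceil$. This multiplies each $\Delta_{ii}$ by a factor in $[1-e^{-k},1]$. By operator monotonicity of the inverse, the trace changes by a factor between $1-e^{-k}$ and $(1-e^{-k})^{-1}$. The cost is at most $2be^{-k}$ per vertex.
3. Now $0\preceq Y\preceq tI$ with $t=n_0b/\sigma^2$. Replace $(I+Y)^{-1}$ by $\sum_{j<n_2}(tI-Y)^j/(1+t)^{j+1}$, where $n_2=\lceil k(1+t)\rceil$. This costs at most $be^{-k}$ per vertex.

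The result $P_k$ is a linear combination of the terms $\mathbb E_\gamma\operatorname{tr}[\Delta\hat C(\Gamma\Delta\hat C)^j]$ with $j<n_2$. Each term expands into sums of connected products of entries of $A$. The coefficients depend only on the degrees and on which indices coincide. Write each entry of $A$ as a sum over pairs of half-edges, and group the terms by coincidences. This shows that $P_k$ is a local polynomial of order
$$m_k=pn_1n_2=O\big(k^3pb^2(1+(1+\nu)/\sigma^2)\big).$$

With $P_0=0$, we have $|\mathcal E-P_k|\le4be^{-k}L$ on every configuration with $L$ half-edges. So Lemma 8 applies to $P_k-P_{k-1}$ with $\delta=16be^{-k}$, and $\operatorname{err}(\mathcal E-P_k)\to0$. Since $\sum_kk^{12}e^{-k}<\infty$, summing over $k$ proves the theorem. ∎

We now return to simple graphs, a fixed number of examples, and the normalisation computed on each graph.

**Corollary 9.** *Fix $a$ and $\sigma^2$, and take degree sequences converging to $\pi$. The following hold for both normalisations.*

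*(i) If $p$ is fixed and $N/V\to\nu$, then $\epsilon_V(N)\to\epsilon_{\rm cav}(\nu)$.*

*(ii) Suppose that $\sum_id_i^2=O(V)$, and compute $\epsilon_{\rm cav}$ from the empirical degree distribution. Then, with $c=1/100$,*
$$\sup_{p/a\le c\log V}\ \sup_{N\ge0}\ |\epsilon_V(N)-\epsilon_{\rm cav}(N/V)|=O(V^{-c}).$$

**Proof.** A configuration conditioned to be simple is a uniform simple graph. Let $\alpha$ be the probability of this event. We use three known facts.

- For convergent degree sequences, $\alpha\ge e^{-o(V)}$ (Bollobás and Riordan, 2015).
- If also $\sum_id_i^2=O(V)$, then $\alpha$ is bounded away from zero (Janson, 2009).
- A function that changes by at most $\ell$ when two pairs are switched deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2\ell^2L)}$ (Bollobás and Riordan, 2015, Lemma 8).

By the last fact, the mean absolute deviation of such a function, conditional on simplicity, is $O(\ell\sqrt{L\log(2/\alpha)})$. We now pass from $\epsilon_V^*(\nu)$ to $\epsilon_V(N)$ in three steps.

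First, replacing the Poisson sample size by $N$ costs at most $b(|N-\nu V|+\sqrt{\nu V})/V$.

Second, a switching changes $S$ by at most 8 in trace norm. It therefore changes $\hat C$ by at most $4p$, and $C$ by at most $8pb^2$. By Lemma 2, conditioning on simplicity costs $O(pb^4\sqrt{\log(2/\alpha)/V})$.

Third, in the global case, replacing $\bar\kappa$ by $\operatorname{tr}\hat C/V$ costs $O(b^4\,\mathbb E|\operatorname{tr}\hat C/V-\bar\kappa|)$, again by Lemma 2. On simple graphs, $\operatorname{tr}\hat C/V$ deviates from its configuration mean by $O(p\sqrt{\log(2/\alpha)/V})$ on average. That mean is $\bar\kappa+o(1)$ in case (i), by local convergence. It is $\bar\kappa+O(p^4s/V)$ in case (ii), by Lemma 8.

Part (i) now follows from (6).

In case (ii) there are $O(V^{1/3})$ distinct degrees, so $s=O(V^{2/3})$ by Cauchy–Schwarz. With $\nu=N/V$, Theorem 7 and the three steps give a total error $O(p^4b^9(1+\nu)^4V^{-1/3})$. Since $b\le V^{2c}$, this is $O(V^{-c})$ for $\nu\le V^c$. For larger $\nu$, the bound $v_i\le\min(b,\sigma^2/\gamma_i)$ shows that both curves are at most $be^{-\nu}+2\sigma^2/\nu=O(V^{-c})$. ∎

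## 5. Learning Curves for Large $p$

On regular graphs the two cavity predictions coincide, and we can remove the restriction on $p$. We show the noise variance as a second argument when needed.

Let $Y=e^{-y}$, where $y$ has density proportional to $y^{1/2}e^{-y}$ on $(0,\infty)$. The *master curve* $\epsilon_{\rm mc}(z;\sigma^2)$ is the solution $\epsilon\in[0,1]$ of
$$\epsilon=\mathbb E\,\frac1{1+zY/(\sigma^2+\epsilon)}.\tag{8}$$
After division by $\sigma^2+\epsilon$, the left side increases in $\epsilon$ and the right side decreases. So the solution is unique and continuous in its arguments, and it falls from 1 to 0 as $z$ runs from 0 to $\infty$. Urry and Sollich (2013) obtained (8) as the large $p$ limit of the eigenvalue *approximation*.

**Theorem 10.** *Fix $d\ge3$, $a\ge2$ and $\sigma^2>0$. Consider uniformly random simple $d$-regular graphs, with either normalisation. Put*
$$\theta=\frac{V\bar\kappa_p}{1+V\bar\kappa_p},\qquad p_*=\frac{\log V-\frac32\log\log V}{\log(1/\rho)}.$$

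*(a) As $V\to\infty$, uniformly in $p\ge1$ and $N\ge0$,*
$$\epsilon_V(N)=\theta\,\epsilon_{\rm cav}\Big(\frac NV;\frac{\sigma^2}\theta\Big)+\frac{(1-\theta)(\sigma^2+\theta)}{\sigma^2+\theta+N(1-\theta)}+o(1).$$

*(b) As $p\to\infty$, $\ \sup_\nu|\epsilon_{\rm cav}(\nu;\sigma^2)-\epsilon_{\rm mc}(\nu\rho^p/\bar\kappa_p;\sigma^2)|\to0$, locally uniformly in $\sigma^2$.*

*(c) For $p=p(V)$, $\ \sup_N|\epsilon_V(N)-\epsilon_{\rm cav}(N/V;\sigma^2)|\to0$ if and only if $p-p_*\to-\infty$.*

Part (c) shows that the order $\log V$ in Corollary 9 is optimal. Urry and Sollich (2013) estimated that cycles begin to matter at $p\approx a\log V/\log(d-1)$. For $d=3$ and $a=2$ this is about $2.9\log V$, whereas the leading term of $p_*$ is about $34.5\log V$. The lower order terms are substantial at the sizes they simulated.

Normalised learning curves are at most 1, so events of vanishing probability can be ignored. We may therefore fix a sequence of graphs that eventually satisfies Lemma 1 for every $T$. Take $T=2/\log(1/\rho)$. Let $C^\circ$ be $\tilde C$ with the rows and columns outside the corresponding set $\mathcal G$ replaced by zero.

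**Proposition 11.** *Let $p\to\infty$ with $p\le T\log V$, and let the noise variance $\tau^2$ stay in a compact subset of $(0,\infty)$. For any $N=N(V)$,*
$$\epsilon(C^\circ,N)-\epsilon_{\rm mc}(z;\tau^2)\to0,\qquad z=N\rho^p/(V\bar\kappa_p).$$

**Proof.** Both curves decrease in $N$, one example changes $z$ by $o(1)$, and $\epsilon_{\rm mc}\to0$ as $z\to\infty$. So it suffices to treat bounded $z$. By (1), we then have $N/V\to0$.

Put $\phi_i=(C^\circ)^{1/2}e_i$, so that $|\phi_i|^2\le2$. Put $F=C^\circ/V$, the average of $\phi_i\phi_i^T$, so that $\|F\|\le V^{-3/4}$. For inputs $x_1,x_2,\dots$, let
$$Q_n=\Big(I+\tau^{-2}\sum_{\mu\le n}\phi_{x_\mu}\phi_{x_\mu}^T\Big)^{-1}.$$
Then $v_i=\phi_i^TQ_N\phi_i$, and $\epsilon:=\epsilon(C^\circ,N)=\mathbb E\operatorname{tr}FQ_N$.

*Step 1: the local errors concentrate.* For $i\in\mathcal G$, let $u_i$ be $\phi_i^T(I-Q_N)\phi_i=C^\circ_{ii}-v_i$ minus its average over $\mathcal G$. Put $u_i=0$ elsewhere. The matrix $I-Q_N$ has rank at most $N$ and norm at most 1. By Cauchy–Schwarz and Lemma 1(ii),
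$$|u|^2=\operatorname{tr}\Big[(I-Q_N)\sum_iu_i\phi_i\phi_i^T\Big]\le\sqrt N\Big(\sum_{i,j}u_i(\tilde C_{ij})^2u_j\Big)^{1/2}\le\sqrt{\Lambda N}\,|u|.$$
Thus $|u|^2\le\Lambda N=o(V)$. With Lemma 1(i), this gives $V^{-1}\sum_i|v_i-\operatorname{tr}FQ_N|\to0$, uniformly over data sets.

Changing one input changes $\operatorname{tr}FQ_N$ by at most $\|F\|$. By the Efron–Stein inequality, its variance is at most $N\|F\|^2\to0$. Hence $\mathbb E|v-\epsilon|\to0$, where $v=v_{x_{N+1}}$.

*Step 2: the eigenvalue equation.* This is the leave-one-out argument familiar from sample covariance matrices (see Bai and Zhou, 2008). Put
$$\phi=\phi_{x_{N+1}},\qquad h=\frac{N+1}{\tau^2+\epsilon},\qquad F_h=F(I+hF)^{-1}.$$
The Sherman–Morrison formula gives $\tau^{-2}Q_{N+1}\phi=Q_N\phi/(\tau^2+v)$. Multiply $I=Q_{N+1}Q_{N+1}^{-1}$ by $F_h$, take traces and use exchangeability:
$$\operatorname{tr}F_h=\mathbb E\operatorname{tr}F_hQ_{N+1}+(N+1)\,\mathbb E\frac{\phi^TF_hQ_N\phi}{\tau^2+v}.$$
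Replacing $Q_{N+1}$ by $Q_N$ costs at most $\|F\|$. Since $\|F_h\|\le1/h$, replacing $v$ by $\epsilon$ in the denominator costs at most $2\tau^{-2}\mathbb E|v-\epsilon|$. The right side then becomes $\mathbb E\operatorname{tr}[(F_h+hFF_h)Q_N]=\epsilon$. So $\epsilon=\operatorname{tr}F_h+o(1)$.

*Step 3: the spectrum.* By the resolvent identity, $\operatorname{tr}F_h$ is a 1-Lipschitz function of $F$ in trace norm. By (2) and (3), we may therefore replace $F$ by $\tilde C/V$.

Let $\lambda_\alpha$ be the eigenvalues of $B$ on the orthogonal complement of the constants. Let $\mu_V$ put mass $\lambda_\alpha^p/(V\bar\kappa_p)$ at the point $(\lambda_\alpha/\rho)^p$. Then
$$\epsilon=\int\frac{\mu_V(\mathrm dt)}{1+(z+o(1))\,t/(\tau^2+\epsilon)}+o(1).$$
Apply (2) with $(k+1)p$ in place of $p$, and then (1). The $k$-th moment of $\mu_V$ is
$$\frac{\operatorname{tr}B^{(k+1)p}-1}{V\bar\kappa_p\rho^{kp}}\to(k+1)^{-3/2}=\mathbb EY^k .$$
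Since $Y$ is bounded, $\mu_V$ converges weakly to its law. Every limit point of $(\epsilon,z,\tau^2)$ therefore solves (8). ∎

**Proof of Theorem 10.** For $p\le T\log V$ we have
$$\frac{\hat C}{\bar\kappa_p+1/V}=\theta\tilde C+(1-\theta)J.$$
By (2), (3) and Lemma 2, either normalised kernel may be replaced by
$$C'=\theta C^\circ+(1-\theta)J$$
at a cost $o(1)$, uniformly in $N$.

*(b)* Take $p_n\to\infty$, any $\nu_n$, and noise variances in a compact subset of $(0,\infty)$. By Corollary 9(i), we can choose $V_n$ so large that $\theta\to1$, $p_n\le T\log V_n$, and
$$\epsilon_{V_n}(\lceil\nu_nV_n\rceil)-\epsilon_{\rm cav}(\nu_n)\to0.$$
Then $\|C'-C^\circ\|_1=o(V_n)$. Lemma 2 and Proposition 11 give the claim.

*(a)* It suffices to consider sequences along which $\theta\to\theta_\infty$, and each of $p$ and $N$ is constant or diverges. There are four cases.

1. *$p$ is constant.* Then $\theta\to1$. The claim follows from Corollary 9(ii) and the bounds $\epsilon_{\rm cav}(\nu;\sigma^2)\le\epsilon_{\rm cav}(\nu;\sigma^2/\theta)\le\epsilon_{\rm cav}(\nu;\sigma^2)/\theta$.

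2. *$\theta_\infty=0$.* The quantity $\operatorname{tr}B^p-1$ decreases in $p$. By (2), applied at $\min(p,\lfloor T\log V\rfloor)$, it tends to zero. So $\|V\hat C-J\|_1=o(V)$. By (3) and Lemma 2,
$$\epsilon_V(N)=\epsilon(J,N)+o(1)=\frac{\sigma^2}{\sigma^2+N}+o(1),$$
which agrees with (a).

3. *$\theta_\infty>0$, $p\to\infty$ and $N\to\infty$.* Here $p\le T\log V$, and the second term in (a) tends to zero. The rank one bound of Lemma 2 lets us replace $C'$ by $\theta C^\circ$. The learning curve of $\theta C^\circ$ is $\theta$ times that of $C^\circ$ at noise variance $\sigma^2/\theta$. Proposition 11 and part (b) complete this case.

4. *$\theta_\infty>0$, $p\to\infty$ and $N$ is constant.* We have $V^{-2}\sum_{i,j}(C^\circ_{ij})^2=O(V^{-3/4})$. So the Gram matrix of $C'$ at $N+1$ random vertices converges in probability to $\theta_\infty I+(1-\theta_\infty)J$. Gaussian conditioning then gives (a) with $\epsilon_{\rm cav}$ replaced by 1. By (b), $\epsilon_{\rm cav}(N/V;\sigma^2/\theta)\to1$, because $z\to0$.

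*(c)* By (1), $V\bar\kappa_{\lfloor p_*\rfloor}$ stays between two positive constants. Also $\frac12\le\bar\kappa_{p+1}/\bar\kappa_p\le\rho$. So $p-p_*\to-\infty$ if and only if $\theta\to1$. In that case (a) and the bounds in case 1 give uniform exactness.

Otherwise, pass to a subsequence along which $\theta\to\theta_\infty<1$ and $\rho^p/(V\bar\kappa_p)\to\zeta\in[0,\infty]$. Then $p\to\infty$, and (b) gives $\epsilon_{\rm cav}(N/V)\to\epsilon_{\rm mc}(N\zeta)$ for each fixed $N\ge1$.

If $\zeta=0$, this limit is 1, whereas (a) gives $\epsilon_V(1)\to1-(1-\theta_\infty)^2/(1+\sigma^2)$.

If $\zeta>0$, then (1) forces $\theta_\infty=0$, so $\epsilon_V(N)\to\sigma^2/(\sigma^2+N)$. For $\zeta=\infty$ the cavity limit is zero, so the two differ. For finite $\zeta$ they differ at some $N$, because
$$z\,\epsilon_{\rm mc}(z)\ge\mathbb E\frac z{1+zY/\sigma^2}\longrightarrow\sigma^2\,\mathbb E\frac1Y=\infty\qquad(z\to\infty).\qquad∎$$

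## 6. Conclusions and Further Work

The cavity method gives the limiting learning curve for every degree distribution with finite mean, provided that local normalisers are computed consistently. When the degrees have a bounded second moment, it remains valid for kernel ranges up to a small multiple of $\log V$. On regular graphs it fails exactly when the constant mode carries a non-vanishing share of the prior variance. Long-ranged kernels below that threshold follow the master curve.

Several questions remain. The $1/V$ rate is proved for the configuration model with Poisson counts. For simple graphs of bounded degree our argument gives only $V^{-1/2}$. The sharp threshold is proved only for regular graphs, and the failure of the simplified equation only for $p=2$. We have not treated mismatch between teacher and student.

## Appendix A. Proof of Lemma 1

Choose $\eta>0$ so that $r=\lfloor\eta\log V\rfloor$ satisfies $(d-1)^{2r}\le V^{1/4}$. In particular, $4^r\le V^{1/4}$. Let $\mathcal G$ be the set of vertices whose ball of radius $r$ induces a tree.

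In the configuration model, exploring a ball closes a cycle with probability $O((d-1)^{2r}/V)$. The probability of simplicity is bounded below. So with probability tending to one, at most $V^{1/2}$ vertices lie outside $\mathcal G$.

Friedman (2008) proved that, for every $\xi>0$, with probability tending to one all eigenvalues of $A$ on the complement of the constants have modulus at most $2\sqrt{d-1}+\xi$. For any fixed small $\delta>0$, we may thus assume that the corresponding eigenvalues of $B$ lie in $[0,\rho']$, where $\rho'=\rho e^\delta<1$.

### A.1 Comparison with the Tree

Let $T_k$ be the Chebyshev polynomials, and let $\omega$ be a sum of $p$ independent random signs. Then $t^p=\mathbb E\,T_{|\omega|}(t)$ (Carne, 1985). Define the polynomial
$$f(t)=\rho'^p\,\mathbb E\big[T_{|\omega|}(t/\rho')\,1\{|\omega|\le r\}\big].$$
It has degree at most $r$. By Hoeffding's inequality, $|f(t)-t^p|\le2\rho'^pe^{-r^2/(2p)}$ on $[0,\rho']$. Also $|f(1)|\le4^r\rho'^p$, because $\rho'\ge1/2$. Treating the constant eigenvector separately, we get
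$$|(B^p-J/V-f(B))e_i|\le\rho'^p\big(2e^{-r^2/(2p)}+4^rV^{-1/2}\big).$$
On the tree, $\|B^p-f(B)\|$ obeys the same bound. For $i\in\mathcal G$, the vector $f(B)e_i$ is supported on the ball of radius $r$ and agrees with its counterpart on the tree.

Let $C_l$ be the normalised tree kernel at distance $l$. Let $t_i$ be the vector with entries $t_i(j)=C_{\operatorname{dist}(i,j)}1\{\operatorname{dist}(i,j)\le r\}$. By (1), for $i\in\mathcal G$ and $p\le T\log V$,
$$|\tilde Ce_i-t_i|=O\big(p^{3/2}V^{\delta T}(V^{-\eta^2/(3T)}+V^{-1/4})\big)\le V^{-c},\tag{9}$$
once $\delta$ and $c$ are small enough and $V$ is large. Similarly, $\|\tilde C\|=O(p^{3/2}V^{\delta T})\le V^{1/4}$. Since $C_0=1$, this proves (i).

### A.2 The Entrywise Square of the Kernel

Let $A_l$ count non-backtracking walks of length $l$. Let $\mathsf U_l$ be the Chebyshev polynomials of the second kind, with $\mathsf U_{-1}=\mathsf U_{-2}=0$. The three-term recursion for $A_l$ gives
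$$A_l=(d-1)^{l/2}\Big(\mathsf U_l-\frac{\mathsf U_{l-2}}{d-1}\Big)\Big(\frac A{2\sqrt{d-1}}\Big).$$
For $|t|\le\cosh\psi$ with $\psi\ge0$, we have $|\mathsf U_l(t)|\le(l+1)e^{l\psi}$.

On the tree this gives $\|A_l\|\le2(l+1)(d-1)^{l/2}$. At least $(d-1)^l$ vertices lie at distance $l$ from the root, and $A_l$ commutes with $B^p\succeq0$. Hence
$$(d-1)^lC_l\le(A_lB^p)_{oo}/\bar\kappa_p\le\|A_l\|,\qquad\text{so}\qquad0\le C_l\le2(l+1)(d-1)^{-l/2}.$$

On the finite graph, Friedman's theorem bounds the norm of $A_l$ on the complement of the constants by $2(l+1)(d-1)^{3l/4}$. On that subspace, $H=\sum_{l\le r}C_l^2A_l$ therefore has norm at most
$$\Lambda_0=\sum_{l\ge0}8(l+1)^3(d-1)^{-l/4}<\infty.$$

For $i\in\mathcal G$ we have $H_{ij}=t_i(j)^2$, and $|t_i|^2\le\bar\kappa_{2p}/\bar\kappa_p^2=O(p^{3/2})$. By (9) and Cauchy–Schwarz,
$$\sum_j|(\tilde C_{ij})^2-H_{ij}|\le V^{-c}(2|t_i|+V^{-c})=o(1).$$
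The norm of a symmetric matrix is at most its largest absolute row sum. So on $\mathcal G\times\mathcal G$, the entrywise square of $\tilde C$ differs from $H$ by $o(1)$ in norm. This proves (ii) with $\Lambda=\Lambda_0+1$. ∎

## References

Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 18, 2008.

I. Benjamini. Very sharp distance and range transitions for random walk bridges on Ramanujan graphs. arXiv:2609.35213, 2026.

B. Bollobás and O. Riordan. An old approach to the giant component problem. *Journal of Combinatorial Theory B*, 113, 2015.

C. Bordenave and M. Lelarge. Resolvent of large random graphs. *Random Structures & Algorithms*, 37, 2010.

T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

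J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195, 2008.

S. Janson. The probability that a random multigraph is simple. *Combinatorics, Probability and Computing*, 18, 2009.

E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geometric and Functional Analysis*, 26, 2016.

D. Malzahn and M. Opper. A statistical physics approach for the analysis of machine learning algorithms on real data. *Journal of Statistical Mechanics*, P11001, 2005.

B. D. McKay. The expected eigenvalue distribution of a large regular graph. *Linear Algebra and its Applications*, 40, 1981.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

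A. J. Smola and R. Kondor. Kernels and regularization on graphs. In *COLT*, 2003.

P. Sollich. Learning curves for Gaussian processes. In *NIPS 11*, 1999.

M. J. Urry and P. Sollich. Exact learning curves for Gaussian process regression on large random graphs. In *NIPS 23*, 2010.

M. J. Urry and P. Sollich. Replica theory for learning curves for Gaussian processes on random graphs. arXiv:1202.5918, 2012.

M. J. Urry and P. Sollich. Random walk kernels and learning curves for Gaussian process regression on random graphs. *Journal of Machine Learning Research*, 14:1801–1835, 2013.
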